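# On the limits of geometric convergence for MALA without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durmus and Moulines proved that the Metropolis Adjusted Langevin Algorithm (MALA) is geometrically ergodic for small step sizes when the potential $U$ has a bounded Hessian and satisfies a quantitative convexity condition outside a ball. We determine how far convexity can be relaxed among potentials with a bounded Hessian and $\|\nabla U\|\to\infty$. It is enough that the infinity Laplacian $\Delta_\infty U=\mathrm D^2U[\nabla U,\nabla U]$ be bounded below. MALA is then geometrically ergodic for every step size below the inverse of the largest curvature at infinity. This lower bound cannot be allowed to diverge, however slowly. Given $\omega\to\infty$ and any $F_\sigma$ set $\mathsf S\subset(0,\infty)$, such as the empty set or the rationals, we construct a smooth potential on the line with $\Delta_\infty U(x)\ge-\omega(|x|)$ for which MALA is geometrically ergodic exactly when the step size lies in $\mathsf S$. No other sets occur. For tails homogeneous of degree $p\in(4/3,2]$, our condition is also necessary at small step sizes. If it fails and $p<2$, the total variation distance after $k$ steps is $\exp\{-(c+o(1))(\log k)^{p/(3p-4)}\}$ for every step size and starting point, and we compute $c$.

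## 1 Introduction

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$, with $U$ continuously differentiable. It is invariant for the Langevin diffusion $\mathrm dX_t=-\nabla U(X_t)\mathrm dt+\sqrt2\,\mathrm dB_t$. The Euler scheme with step size $\gamma>0$ and independent standard Gaussian vectors $Z_k$,
$$Y_{k+1}=Y_k-\gamma\nabla U(Y_k)+\sqrt{2\gamma}\,Z_{k+1},\tag{1}$$
is the Unadjusted Langevin Algorithm (ULA). It does not preserve $\pi$ in general. MALA restores invariance by submitting each move to a Metropolis test [12].

Durmus and Moulines [8] gave simple conditions for the geometric ergodicity of MALA. They assume that the Hessian of $U$ is bounded, and that outside a ball it is either uniformly positive definite or lies between multiples of $\|x\|^{-\beta}$ and $\|x\|^{-3\beta/4}$, with $0\le\beta<1$. Their conclusion holds for all step sizes below a threshold. This raises two questions. How much convexity is needed? And without it, is there still a threshold below which every step size works?

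We answer both for potentials with a bounded Hessian and a gradient whose norm tends to infinity. The relevant quantity is the scalar
$$\Delta_\infty U(x)=\mathrm D^2U(x)[\nabla U(x),\nabla U(x)].$$
If it is bounded below, geometric convergence holds for an explicit, dimension-free range of step sizes (Theorem 1). If it may diverge to $-\infty$ along a sequence, at any prescribed speed, the good step sizes can form an arbitrary $F_\sigma$ set, already in dimension one (Theorem 2). For homogeneous tails we obtain a dichotomy, with upper and lower bounds on the rate in the non-geometric case (Theorem 3).

Section 2 states these results and relates them to earlier work. Theorems 1 and 2 are proved in Section 3. Section 4 treats subgeometric rates and proves Theorem 3.

### Notation and convention

For $V\ge1$ and a signed measure $\mu$, set $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$. The choice $V=1$ gives $\|\mu\|_{\rm TV}$. The ball with centre $x$ and radius $K$ is $\mathrm B(x,K)$. An $F_\sigma$ set is a countable union of closed sets. Limits of functions on $\mathbb R^d$ are taken as $\|x\|\to\infty$, and $1/0=\infty$. Every potential is assumed to make $e^{-U}$ integrable.

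## 2 Main results

Let $Q_\gamma$ be the kernel of (1) and $r_\gamma$ its density. Given $x,z\in\mathbb R^d$, we always write $y=x-\gamma\nabla U(x)+\sqrt{2\gamma}z$. MALA accepts $y$ with probability $\alpha=1\wedge e^{-\tau_\gamma(x,z)}$, where
$$\tau_\gamma(x,z)=U(y)-U(x)+\frac{\|x-y+\gamma\nabla U(y)\|^2}{4\gamma}-\frac{\|z\|^2}2.\tag{2}$$
With $\mathbb E$ denoting the standard Gaussian average over $z$, its kernel and mean acceptance probability are
$$R_\gamma f(x)=f(x)+\mathbb E[\alpha\{f(y)-f(x)\}],\qquad A_\gamma(x)=\mathbb E[\alpha].$$
The kernel $R_\gamma$ is $\pi$-reversible. Accepted moves have the positive continuous density
$$\min\{r_\gamma(x,y),\ \pi(y)r_\gamma(y,x)/\pi(x)\},\tag{3}$$
so $R_\gamma$ is irreducible and aperiodic, and compact sets are small.

Let $\mathsf G(U)$ be the set of $\gamma>0$ for which $R_\gamma$ is geometrically ergodic, meaning that $\|\delta_xR_\gamma^k-\pi\|_{\rm TV}=O(\rho^k)$ for some $\rho<1$ and $\pi$-almost every $x$.

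**H1.** $U$ is twice continuously differentiable, $\sup_x\|\mathrm D^2U(x)\|\le L<\infty$, and $\|\nabla U(x)\|\to\infty$.

Under H1, define the largest curvature at infinity by
$$\Lambda=\max\{0,\ \limsup\lambda_{\max}(\mathrm D^2U(x))\}\le L.$$

**H2.** $\inf_x\Delta_\infty U(x)>-\infty$.

H2 holds if $U$ is convex outside a ball, but it restricts the Hessian in only one direction at each point. Both H1 and H2 are preserved by taking products of targets. For instance, they hold for $U(x)=\sum_iu(x_i)$ when $u$ is a double well with bounded $u''$ that is strongly convex outside an interval. For $d\ge2$ this potential is not convex outside any ball.

**Theorem 1.** *Assume H1 and H2. Let $s\in(0,1)$, $V=e^{sU}$ and $0<\bar\gamma<1/\Lambda$. There exist $C<\infty$ and $\rho<1$ such that, for all $\gamma\in(0,\bar\gamma]$, $x\in\mathbb R^d$ and $k\in\mathbb N$,*
$$\|\delta_xR_\gamma^k-\pi\|_V\le C\rho^{\gamma k}V(x).$$

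*Proof.* See Section 3.4. ∎

Here the additive constant in $U$ is fixed by $\min U=1$, which Lemma 12 permits. If $\mathrm D^2U\to0$, every step size is covered. For $U=\Lambda\|x\|^2/2$, geometric ergodicity fails when $\gamma>2/\Lambda$ [12, Theorem 4.2]. The range of step sizes is therefore optimal up to a factor of at most two, a gap that we do not close.

The next result shows that H2 is the weakest sufficient condition of its form.

**Theorem 2.**

*(i) For every continuously differentiable potential, $\mathsf G(U)$ is an $F_\sigma$ subset of $(0,\infty)$.*

*(ii) Let $\mathsf S\subset(0,\infty)$ be any $F_\sigma$ set, and let $\omega:[0,\infty)\to[0,\infty)$ tend to infinity. There is a potential $U\in C^\infty(\mathbb R)$ satisfying H1, with $U''\to0$ and $U'''\to0$, such that*
$$\Delta_\infty U(x)\ge-\omega(|x|)\ \text{ for all }x,\qquad\text{and}\qquad\mathsf G(U)=\mathsf S.$$

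*(iii) For any $p\in(1,2)$, statement (ii) also holds with the bound on $\Delta_\infty U$ replaced by $U'(x)\sim\operatorname{sign}(x)|x|^{p-1}$.*

*Proof.* See Section 3.5. ∎

Thus MALA can be geometrically ergodic for no step size, exactly for $\gamma\ge1$, or exactly for rational $\gamma$. It cannot be so exactly for irrational $\gamma$. By (iii), these behaviours occur with the tails $|x|^{2-\beta}$, $0<\beta<1$, considered in [8].

Theorem 2 does not say that H2 is necessary for each individual potential. For the following class it is, at least at small step sizes.

**H3($p$).** $U$ is twice continuously differentiable and $U-H$ is constant outside a ball, where $H(x)>0$ and $H(tx)=t^pH(x)$ for all $x\ne0$ and $t>0$.

For $p\in(1,2]$ this implies H1, because $\|\nabla H(x)\|\ge pH(x)/\|x\|$. Moreover $\Lambda=0$ if $p<2$. The function $\Delta_\infty H$ is homogeneous of degree $3p-4$. Set
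$$\theta=\frac{3p-4}p,\qquad a=\max_{\|e\|=1}\frac{-\Delta_\infty H(e)}{H(e)^\theta}.\tag{4}$$

**Theorem 3.** *Assume H3($p$) with $p\in(1,2]$.*

*(i) If $p\le4/3$ or $a\le0$, then H2 holds and Theorem 1 applies.*

*(ii) If $4/3<p<2$ and $a>0$, then for every $\gamma>0$ and $x\in\mathbb R^d$,*
$$-\log\|\delta_xR_\gamma^k-\pi\|_{\rm TV}\sim\Big(\frac{2\log k}{a\gamma^2}\Big)^{p/(3p-4)}\qquad(k\to\infty).$$

*(iii) If $p=2$ and $a>0$, then for every $\epsilon\in(0,1)$ there is $\Gamma>0$ such that, for every $\gamma\in(0,\Gamma)$, every $x$ and all sufficiently large $k$,*
$$k^{-2(1+\epsilon)/(a\gamma^2)}\le\|\delta_xR_\gamma^k-\pi\|_{\rm TV}\le k^{-2(1-\epsilon)/(a\gamma^2)}.$$

*Proof.* See Section 4.3. ∎

As an example, take $H=\varrho^pe^{f(\vartheta)}$ in polar coordinates on $\mathbb R^2$, with $f(\vartheta)=n^{-1}\sin n\vartheta$ and $n$ a positive integer. Then
$$\Delta_\infty H=\varrho^{3p-4}e^{3f}\big\{(p^2+f'^2)(p^2-p+f'^2)+f'^2f''\big\}.$$
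For $p=2$ and $n=8$ we are in case (i), although the Hessian has an eigenvalue below $-6$ on an open cone. For $n\ge32$ the expression is negative where $\cos n\vartheta=\sin n\vartheta=2^{-1/2}$. Hence (ii) or (iii) applies for every $p\in(4/3,2]$.

As in [8], Theorem 1 is derived from two estimates that are uniform in $\gamma\le\bar\gamma$:

- **(I)** a drift inequality $R_\gamma V\le(1-\varpi\gamma)V+b\gamma$;
- **(II)** a minorization for $R_\gamma^{\lceil1/\gamma\rceil}$ on every ball.

The difficulty lies in (I). The proposal travels along a segment of length about $\gamma\|\nabla U(x)\|$, which is unbounded, and H2 does not make $U$ convex on that segment. We compare the proposal with a curve on which H2 does give information: the gradient ascent flow started at the proposed point.

### 2.1 Comparison with existing literature

Roberts and Tweedie [12, Theorem 4.1] obtain geometric ergodicity from an asymptotic condition on the acceptance region, which is hard to check. The verifiable conditions of [8] imply H1 and H2. In the case of a Hessian between $m>0$ and $L$ outside a ball, [8] requires $\gamma\le\min\{m^3/(4L^4),1/d\}$, among other restrictions. It also needs a bounded third derivative to obtain a rate of the form $\rho^{\gamma k}$. Theorem 1 removes the convexity, the exponent $3\beta/4$ and the third derivative, and allows all $\gamma<1/\Lambda$. On the other hand, [8] gives explicit constants, for different Lyapunov functions, whereas our $C$ and $\rho$ are not explicit.

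The closest earlier result is that of Durmus, Moulines and Saksman [9] on Hamiltonian Monte Carlo, of which MALA is a special case. Both the quantity $\Delta_\infty U$ and the exponent $3p-4$ appear there. Besides a growth condition, they assume
$$\Delta_\infty U(x)\ge c\|x\|^{3p-4}\ \text{ outside a ball},\qquad\|\mathrm D^jU(x)\|\le C(1+\|x\|)^{p-j}\quad(j=2,3),$$
with $c>0$. The derivative bounds control how the Hessian varies along a proposal. Theorem 1 needs neither this control nor positivity of $\Delta_\infty U$. Theorem 3 describes what happens when the sign is reversed.

Liu and Tong [10] prove a uniform acceptance bound and a spectral gap for strongly convex, possibly nonsmooth, potentials. In the smooth case their step size is of order $m/(dL^2)$. The bound (9) below gives a dimension-free acceptance probability at step sizes of order $1/(dL)$ whenever $\Delta_\infty U\ge0$. For nonconvex potentials, the bound of [2] has a residual term depending on $\gamma$, and [5] uses a step size that decreases with the target accuracy. Neither gives geometric convergence at a fixed step size.

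That small acceptance probabilities obstruct fast convergence is classical [13]; see [4] for quantitative versions and [3] for subexponential lower bounds in continuous time. We know of no earlier description of the possible sets $\mathsf G(U)$, nor of the rates in Theorem 3.

## 3 Proof of the main results

Throughout, we write
$$g=\nabla U(x),\qquad h=\nabla U(y),\qquad\xi=\sqrt{\gamma/2}\,(g-h),$$
$$\mathcal T(w,x)=U(w)-U(x)-\langle\nabla U(x),w-x\rangle.$$
In Sections 3.1–3.4, the positive constants $c,C,K$ may change from line to line. They may depend on $U,d,s,\bar\gamma$, but not on $x$, $z$ or $\gamma\le\bar\gamma$.

### 3.1 Bounds on the acceptance ratio

Expanding the square in (2) gives
$$\tau_\gamma(x,z)=-\mathcal T(x,y)-\langle z,\xi\rangle+\|\xi\|^2/2.\tag{5}$$
Under H1 we have $|\mathcal T(x,y)|\le L\|x-y\|^2/2$ and $\|\xi\|\le\sqrt{\gamma/2}\,L\|x-y\|$. Hence
$$|\tau_\gamma(x,z)|\le C\gamma(\gamma\|g\|^2+\|z\|^2).\tag{6}$$

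This bound is too weak in the tails. To improve it, let $(y_t)$ solve $\dot y_t=\nabla U(y_t)$ with $y_0=y$. The solution exists for all times under H1. Put
$$w=y_\gamma,\qquad I=\int_0^\gamma(\gamma-t)\,\Delta_\infty U(y_t)\,\mathrm dt.$$

**Lemma 4.** *Assume H1. For all $x,z\in\mathbb R^d$, $\gamma>0$ and $\ell\in[0,1/\gamma)$,*
$$\tau_\gamma(x,z)\le\langle z,\xi\rangle-\frac{\|\xi\|^2}2+\frac{\gamma\ell}{1-\gamma\ell}\|z\|^2+\mathcal T(w,x)-\frac\ell2\|w-x\|^2-I.\tag{7}$$

*Proof.* Set $\zeta=\sqrt{2/\gamma}\,z$, $v=(x-y)/\gamma=g-\zeta$ and $u=(w-x)/\gamma$. We estimate
$$E=U(w)-U(y)=\int_0^\gamma\|\nabla U(y_t)\|^2\,\mathrm dt$$
in two ways. First, $\frac{\mathrm d}{\mathrm dt}\|\nabla U(y_t)\|^2=2\Delta_\infty U(y_t)$, an identity familiar from Aronsson's work [1]. It gives $E=\gamma\|h\|^2+2I$. Second, the Cauchy–Schwarz inequality gives $E\ge\|w-y\|^2/\gamma=\gamma\|u+v\|^2$. Taking the average of the two,
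$$\begin{aligned}U(y)-U(x)&=\mathcal T(w,x)+\gamma\langle g,u\rangle-E\\&\le\mathcal T(w,x)-I+\gamma\langle\zeta,u\rangle-\frac\gamma2\big(\|u\|^2+\|v\|^2+\|h\|^2\big).\end{aligned}$$
By (2), $\tau_\gamma(x,z)=U(y)-U(x)+\frac\gamma4\|v+h\|^2-\frac12\|z\|^2$. The terms in $v$ and $h$ combine to
$$\frac\gamma4\|v+h\|^2-\frac\gamma2(\|v\|^2+\|h\|^2)=-\frac\gamma4\|v-h\|^2=-\frac12\|\xi-z\|^2.$$
The terms in $u$ satisfy
$$\begin{aligned}\gamma\langle\zeta,u\rangle-\frac\gamma2\|u\|^2&=\gamma\langle\zeta,u\rangle-\frac{\gamma(1-\gamma\ell)}2\|u\|^2-\frac\ell2\|w-x\|^2\\&\le\frac{\|z\|^2}{1-\gamma\ell}-\frac\ell2\|w-x\|^2.\end{aligned}$$
Adding these contributions gives (7). ∎

**Proposition 5.** *Assume H1 and let $\bar\gamma<1/\Lambda$. There are $K,C,c>0$ such that, for $\|x\|\ge K$, $\gamma\le\bar\gamma$ and all $z$,*
$$\tau_\gamma(x,z)\le C\|z\|^2-c\|w-x\|^2-I.\tag{8}$$
*If H2 also holds, then $\inf\{A_\gamma(x):\|x\|\ge K,\ \gamma\le\bar\gamma\}>0$.*

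*Proof.* Fix $\Lambda<\ell'<\ell<1/\bar\gamma$. By Lemma 12, $\mathcal T(w,x)\le\ell'\|w-x\|^2/2$ for $\|x\|\ge K$. Also $\langle z,\xi\rangle-\|\xi\|^2/2\le\|z\|^2/2$. So (8) follows from (7). Under H2 we have $-I\le C$, and therefore $\tau_\gamma(x,z)\le C$ when $\|z\|\le1$. ∎

Lemma 4 also yields a fully explicit bound. Suppose that $\Delta_\infty U\ge-a_0$, with $a_0\ge0$, and that $\gamma<1/L$. The map $z\mapsto\xi(z)$ is $\gamma L$-Lipschitz, so $\langle z,\xi\rangle\le\gamma L\|z\|^2$ on the set $\{\langle z,\xi(0)\rangle\le0\}$. This set contains a half-space through the origin. Applying (7) with $\ell=L$ and integrating over that half-space, we get
$$\inf_xA_\gamma(x)\ge\frac12e^{-a_0\gamma^2/2}\Big(1+\frac{4\gamma L}{1-\gamma L}\Big)^{-d/2}.\tag{9}$$

### 3.2 Foster–Lyapunov drift condition

We first turn lower bounds on $A_\gamma$ into drift for $V=e^{sU}$, $s\in(0,1)$. This step does not use H2.

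**Lemma 6.** *Assume H1 and let $\bar\gamma<1/\Lambda$. There are $K,C,c>0$ such that, for $\gamma\le\bar\gamma$, we have $R_\gamma V\le CV$ everywhere, and*
$$\frac{R_\gamma V(x)}{V(x)}\le1-(1-e^{-s})A_\gamma(x)+Ce^{-c\gamma\|g\|^2}\qquad\text{for }\|x\|\ge K.\tag{10}$$
*In particular, $\gamma\in\mathsf G(U)$ whenever $\gamma<1/\Lambda$ and $\liminf A_\gamma(x)>0$.*

*Proof.* Let $\sigma=U(y)-U(x)$. We have $\alpha\le e^{-s\tau_\gamma}$, and $\tau_\gamma\ge\sigma-\|z\|^2/2$ by (2). Hence $\alpha e^{s\sigma}\le e^{s\|z\|^2/2}$. Splitting according to whether $\sigma\le-1$,
$$\frac{R_\gamma V(x)}{V(x)}-1=\mathbb E[\alpha(e^{s\sigma}-1)]\le-(1-e^{-s})A_\gamma(x)+\mathbb E\big[e^{s\|z\|^2/2}\mathbf 1_{\{\sigma>-1\}}\big].$$
This proves $R_\gamma V\le CV$. Now fix $\ell\in(\Lambda,1/\bar\gamma)$. For $\|x\|\ge K$, Lemma 12 gives
$$\sigma\le-\gamma(1-\gamma\ell/2)\|g\|^2+\sqrt{2\gamma}(1-\gamma\ell)\langle g,z\rangle+\gamma\ell\|z\|^2.\tag{11}$$
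The right side is at most $-\gamma\|g\|^2/4+3\|z\|^2$. Thus $\sigma>-1$ forces $\|z\|^2>\gamma\|g\|^2/12-1/3$. Since $\mathbb E[e^{(1+s)\|z\|^2/4}]<\infty$, the last expectation above is at most $Ce^{-(1-s)\gamma\|g\|^2/48}$. This proves (10).

If $\liminf A_\gamma>0$, then (10) and $\|g\|\to\infty$ give $R_\gamma V\le\lambda V+b\mathbf 1_{\mathsf C}$ with $\lambda<1$ and $\mathsf C$ compact. Such a drift towards a small set implies geometric ergodicity [7, Chapter 15]. ∎

**Proposition 7.** *Assume H1 and H2, and let $\bar\gamma<1/\Lambda$. There are $\varpi\in(0,1/\bar\gamma)$ and $b<\infty$ such that $R_\gamma V\le(1-\varpi\gamma)V+b\gamma$ for all $\gamma\le\bar\gamma$.*

*Proof.* By Proposition 5 and Lemma 6, there are $K,M,c_0>0$ such that $R_\gamma V(x)\le(1-c_0)V(x)$ whenever $\|x\|\ge K$ and $\gamma\|g\|^2\ge M$.

Suppose now that $\gamma\|g\|^2\le M$. Then (6) gives $1-A_\gamma(x)\le C\gamma$. Inequality (11) holds at every $x$ if we take $\ell=L$. For $2s\gamma L<1$, Gaussian integration therefore gives
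$$\frac{Q_\gamma V(x)}{V(x)}\le(1-2s\gamma L)^{-d/2}\exp\Big\{-s\gamma\|g\|^2\Big[1-\frac{\gamma L}2-\frac{s(1-\gamma L)^2}{1-2s\gamma L}\Big]\Big\}.$$
The square bracket tends to $1-s$ as $\gamma\to0$. Since $R_\gamma V\le Q_\gamma V+(1-A_\gamma)V$, there are $\gamma_0,c_1,C_1>0$ such that
$$\frac{R_\gamma V(x)}{V(x)}\le1-c_1\gamma\|g\|^2+C_1\gamma\qquad\text{if }\gamma\le\gamma_0\text{ and }\gamma\|g\|^2\le M.\tag{12}$$

Increase $K$ so that $\|g\|^2\ge\max\{M/\gamma_0,(C_1+1)/c_1\}$ for $\|x\|\ge K$. The two cases then give $R_\gamma V\le(1-\min\{c_0,\gamma\})V$ outside $\mathrm B(0,K)$. Inside this ball, $R_\gamma V\le(1+C\gamma)V$. This follows from (12) for small $\gamma$, and from $R_\gamma V\le CV$ for the remaining $\gamma$. As $V$ is bounded on the ball, the result follows. ∎

### 3.3 Minorization condition

We use the comparison with ULA from [8], and observe that continuity of the Hessian is enough for it.

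**Proposition 8.** *Assume H1. For all $K,\bar\gamma>0$ there is $\varepsilon>0$ such that, for $\gamma\le\bar\gamma$, $n=\lceil1/\gamma\rceil$ and $x,x'\in\mathrm B(0,K)$,*
$$\|\delta_xR_\gamma^n-\delta_{x'}R_\gamma^n\|_{\rm TV}\le2(1-\varepsilon).$$

*Proof.* After a translation, and with a larger $K$, we may assume that $\nabla U(0)=0$. By [8, Proposition 9], a bounded Hessian implies the stated inequality for $Q_\gamma$ in place of $R_\gamma$, for all $\gamma\le1/L$, with a constant $\varepsilon_0>0$ depending only on $K$ and $L$.

Run ULA and MALA from $x$ with the same Gaussian vectors. They agree until the first rejection. For any $K'$, the probability that they differ at time $n$ is thus at most
$$\mathbb P\Big(\max_{k\le n}\|Y_k\|>K'\Big)+n\sup_{\mathrm B(0,K'+1)}(1-A_\gamma).\tag{13}$$
Gronwall's lemma gives
$$\max_{k\le n}\|Y_k\|\le e^{L(1+\bar\gamma)}\Big(K+\sqrt{2\gamma}\max_{k\le n}\|Z_1+\dots+Z_k\|\Big).$$
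By Doob's inequality, we can choose $K'$, independent of $\gamma$, so that the first term in (13) is at most $\varepsilon_0/8$.

As $\gamma\to0$, the three terms of (5), divided by $\gamma$, converge to $-\mathrm D^2U(x)[z,z]$, $\mathrm D^2U(x)[z,z]$ and $0$. The convergence is uniform for bounded $x$ and $z$. By (6) and dominated convergence, $1-A_\gamma=o(\gamma)$ uniformly on balls. So the second term in (13) is at most $\varepsilon_0/8$ for $\gamma\le\gamma_1$, where $\gamma_1\le1/L$ is small enough. For these $\gamma$, the triangle inequality gives the result with $\varepsilon=\varepsilon_0/2$.

For $\gamma\in[\gamma_1,\bar\gamma]$, the density (3) is bounded below uniformly over $x,y\in\mathrm B(0,K)$. The inequality then holds after one step, and hence after $n$ steps. ∎

### 3.4 Proof of Theorem 1

We use the quantitative Harris theorem [7, Theorem 19.4.1]. Let $P$ preserve $\pi$ and satisfy $PV\le\lambda V+b'$ with $\lambda<1$. Suppose that $\|\delta_xP-\delta_{x'}P\|_{\rm TV}\le2(1-\varepsilon)$ for $x,x'$ in $\{V\le4b'/(1-\lambda)\}$. Then $\|\delta_xP^j-\pi\|_V\le C\rho_0^jV(x)$, where $C$ and $\rho_0<1$ depend only on $\lambda,b',\varepsilon$.

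Proposition 7 gives $R_\gamma^iV\le e^{-\varpi\gamma i}V+b/\varpi$ for all $i$, and the sublevel sets of $V$ are bounded. By Proposition 8, the Harris theorem applies to $P=R_\gamma^n$, $n=\lceil1/\gamma\rceil$, with constants independent of $\gamma$. Writing $k=jn+i$ with $0\le i<n$, we obtain
$$\|\delta_xR_\gamma^k-\pi\|_V\le C\rho_0^jR_\gamma^iV(x)\le C(1+b/\varpi)\rho_0^jV(x).$$
It remains to note that $j\ge\gamma k/(1+\bar\gamma)-1$. ∎

### 3.5 Proof of Theorem 2

We rely on two classical facts. First, by reversibility, $\gamma\in\mathsf G(U)$ if and only if the norm $N(\gamma)$ of $R_\gamma$ on the centred functions of $L^2(\pi)$ is less than one [11, 14]. Second, $\gamma\notin\mathsf G(U)$ if the essential infimum of $A_\gamma$ is zero [13]. Since $A_\gamma$ is continuous, its essential infimum equals its infimum.

**Proof of (i).** The operator $R_\gamma$ is self-adjoint. Hence $N(\gamma)$ is the supremum of $|\pi(fR_\gamma f)|$ over bounded continuous $f$ with $\pi(f)=0$ and $\pi(f^2)=1$. Each of these quantities is continuous in $\gamma$, by dominated convergence. So $N$ is lower semicontinuous, and $\mathsf G(U)=\bigcup_j\{N\le1-1/j\}$ is an $F_\sigma$ set.

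**Proof of (ii) and (iii).** We start from a convex potential with long affine pieces and modify each piece in two ways. A shallow dip causes the rejection of jumps of prescribed lengths that land at the centre of the piece. A small ripple, absent at the centre, gives every jump landing elsewhere a chance of being accepted.

*Step 1: encoding $\mathsf S$ by intervals.* Write $(0,\infty)\setminus\mathsf S=\bigcap_j\mathsf O_j$, where the sets $\mathsf O_j\subset(0,\infty)$ are open and decreasing. By adding $(j,\infty)$ to $\mathsf O_j$, we may assume that none is empty. Cover each $\mathsf O_j$ by countably many compact intervals $\mathsf I$, each contained in a bounded open interval $\mathsf J\subset\mathsf O_j$, so that every point lies in only finitely many of these $\mathsf J$. List the pairs obtained for all $j$ as a single sequence $(\mathsf I_n,\mathsf J_n)_{n\ge1}$. Then:

- if $\gamma\notin\mathsf S$, then $\gamma\in\mathsf I_n$ for infinitely many $n$;
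- if $\gamma\in\mathsf S$, then $\gamma\in\mathsf J_n$ for only finitely many $n$.

*Step 2: the perturbations.* Choose a smooth $f_n:\mathbb R\to[0,n]$, equal to $n$ on $\mathsf I_n$, and $\delta_n\in(0,1)$ such that $\operatorname{supp}f_n+[-\delta_n,\delta_n]\subset\mathsf J_n$. Set
$$K_n=n+\sup\mathsf J_n,\qquad M_n=2(n^2+\|f_n'\|_\infty).$$
Choose a smooth $\chi_n:\mathbb R\to[0,M_n]$ with $\chi_n(0)=0$, $\chi_n(t)=M_n$ for $\delta_n\le|t|\le K_n$, and $\chi_n(t)=0$ for $|t|\ge K_n+1$. For a centre $c_n$ and a slope $G_n\ge1$, both fixed later, define
$$W_n(x)=-f_n\Big(\frac{x-c_n}{G_n}\Big)+\frac1{G_n}\chi_n\Big(\frac{x-c_n}{G_n}\Big)\sin x.$$
Let $l_n=(K_n+1+n)G_n$ and $\mathsf P_n=[c_n-l_n,c_n+l_n]$. This interval contains every point within distance $nG_n$ of $\operatorname{supp}W_n$.

Below, the constants in $O_n(\cdot)$ depend on $n,f_n,\chi_n$, but not on $c_n$ or $G_n$. The first three derivatives of $W_n$ are $O_n(1/G_n)$.

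Suppose that $U-W_n$ is affine with slope $G_n$ on $\mathsf P_n$. Let $\gamma\le n$, $|z|\le n$ and $x,y\in\mathsf P_n$, and put $t=(y-c_n)/G_n$. Then $x-y=\gamma G_n+O_n(1)$ and $\xi=O_n(1/G_n)$. Moreover
$$W_n'(y)=G_n^{-1}\{-f_n'(t)+\chi_n(t)\cos y\}+O_n(G_n^{-2}).$$
The affine part does not contribute to $\mathcal T(x,y)$, so (5) gives $\tau_\gamma(x,z)=F_n+O_n(1/G_n)$, where
$$F_n=f_n(t+\gamma)-f_n(t)-\gamma f_n'(t)+\gamma\chi_n(t)\cos y.\tag{14}$$
For the particular point $x=c_n+\gamma G_n$ we have $t=O_n(1/G_n)$, and hence $F_n=f_n(\gamma)+O_n(1/G_n)$.

Consequently there is $G_n^*\ge n$, independent of $c_n$, such that the following hold whenever $G_n\ge G_n^*$, $\gamma\le n$ and $|z|\le n$:

- **(a)** the first three derivatives of $W_n$ are bounded by $1/n$;
- **(b)** if $x,y\in\mathsf P_n$, then $\tau_\gamma(x,z)\le F_n+1$;
- **(c)** if $\gamma\in\mathsf I_n$, then $\tau_\gamma(c_n+\gamma G_n,z)\ge n-1$.

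*Step 3: the potential.* We set $U=U_0+\sum_nW_n$. The intervals $\mathsf P_n$ will be disjoint and tend to $+\infty$. The function $U_0$ will be smooth, even and convex, with $|U_0'|\to\infty$, $U_0''\to0$, $U_0'''\to0$, and $U_0'=G_n\ge G_n^*$ on $\mathsf P_n$.

For (ii), fix an increasing sequence $G_n\ge G_n^*$. Let $c_n$ increase so fast that $\mathsf P_n\subset(1,\infty)$, that $\omega\ge(G_n+1)^2$ on $\mathsf P_n$, and that the gap between $\mathsf P_n$ and $\mathsf P_{n+1}$ has length at least $nG_{n+1}$. Across each gap, interpolate $U_0'$ by a rescaled copy of one fixed smooth nondecreasing step function. By (a), $\Delta_\infty U=U''U'^2\ge-(G_n+1)^2\ge-\omega$ on $\mathsf P_n$. Elsewhere $\Delta_\infty U\ge0$.

For (iii), set $G_n=c_n^{p-1}$. Since $1<p<2$, we can choose $c_1\ge4$ and $c_{n+1}\ge4c_n$ so that $G_n\ge G_n^*$ and $l_n\le c_n/(4n)$. Fix a smooth nondecreasing function $\psi_0$ that vanishes on $[-1,1]$ and is the identity outside $[-2,2]$. Let $\psi(x)=c_n+l_n\psi_0((x-c_n)/l_n)$ when $|x-c_n|\le2l_n$, and $\psi(x)=x$ elsewhere. Then $\psi(x)\sim x$, and $\psi',\psi''$ are bounded. Put $U_0'=\psi^{p-1}$ on $[1,\infty)$.

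In both cases, complete $U_0'$ to a smooth odd nondecreasing function. By (a), $U$ satisfies H1 with $\Lambda=0$ and has all the stated analytic properties. It remains to identify $\mathsf G(U)$.

*Step 4: $\gamma\notin\mathsf S$.* By Step 1 and (c), for infinitely many $n$,
$$A_\gamma(c_n+\gamma G_n)\le e^{1-n}+\mathbb P(|Z_1|>n).$$
Hence $\inf A_\gamma=0$, and $\gamma\notin\mathsf G(U)$.

*Step 5: $\gamma\in\mathsf S$.* Let
$$\mathsf Z(x)=\{z:|z|\le4/\sqrt{2\gamma},\ \cos y\le-1/2\}.$$
Under the first constraint, $y$ ranges over an interval of length 8, which contains a period of the cosine. The Gaussian measure of $\mathsf Z(x)$ is therefore bounded below uniformly in $x$. By Lemma 6, it suffices to bound $\tau_\gamma(x,z)$ from above, uniformly over $z\in\mathsf Z(x)$ and large $|x|$.

If neither $x$ nor $y$ lies in the support of any $W_n$, then $y$ and $\tau_\gamma(x,z)$ are the same for $U$ and $U_0$. Since $\Delta_\infty U_0\ge0$, inequality (8) for $U_0$ gives $\tau_\gamma(x,z)\le Cz^2$.

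Otherwise, one of $x,y$ lies in $\operatorname{supp}W_n$. Since $U''\to0$ and $|U'|\to\infty$, we have $y/x\to1$ and $U'(y)/U'(x)\to1$, uniformly over bounded $z$. For large $|x|$, the index $n$ is therefore so large that $\gamma\notin\mathsf J_n$ and $1/n\le\gamma\le n/2$. One of $U'(x),U'(y)$ is within $1$ of $G_n$, so $|x-y|\le2\gamma G_n\le nG_n$. Thus $x,y\in\mathsf P_n$, and (b) applies. There are two cases.

- If $|t|\le\delta_n$ or $|t|\ge K_n$, then neither $t$ nor $t+\gamma$ lies in $\operatorname{supp}f_n$. For $|t|\le\delta_n$ this uses $0,\gamma\notin\mathsf J_n$. Hence $F_n=\gamma\chi_n(t)\cos y\le0$.
- If $\delta_n<|t|<K_n$, then $F_n\le n+\gamma\|f_n'\|_\infty-\gamma M_n/2=n-\gamma n^2\le0$.

In both cases $\tau_\gamma(x,z)\le1$. Therefore $\gamma\in\mathsf G(U)$. ∎

## 4 Extension to subgeometric rates

Lemma 4 remains useful when H2 fails. For $\theta\in(0,1]$ and $a>0$, consider the following condition.

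**H4($\theta,a$).** $\liminf\Delta_\infty U/U^\theta\ge-a$. Moreover, $\liminf\|\nabla U\|^2/U^\theta$ is infinite if $\theta<1$, and positive if $\theta=1$.

**Theorem 9.** *Assume H1 and H4($\theta,a$), and let $a'>a$. There is $\Gamma\in(0,\infty]$, equal to $1/\Lambda$ if $\theta<1$, such that for every $\gamma\in(0,\Gamma)$, every $x$ and all sufficiently large $k$,*
$$\|\delta_xR_\gamma^k-\pi\|_{\rm TV}\le\exp\Big\{-\Big(\frac{2\log k}{a'\gamma^2}\Big)^{1/\theta}\Big\}.$$

Theorem 3 shows that neither the exponent $1/\theta$ nor the constant $2$ can be improved.

### 4.1 Proof of Theorem 9

Choose $\epsilon>0$ and $s\in(0,1)$ such that $a_1=(1+\epsilon)^2a$ satisfies $a_1/s^\theta<a'$. Take $\bar\gamma=\gamma$ if $\theta<1$, and $\bar\gamma=1/(2L)$ if $\theta=1$.

By H4, $\Delta_\infty U\ge-(1+\epsilon)aU^\theta-C$ everywhere. The potential increases along the flow, and $\|g\|^2\le2LU(x)$ by Lemma 12. Hence, for $t\le\gamma$,
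$$U(y_t)\le U(w)\le U(x)+\|g\|\|w-x\|+\frac L2\|w-x\|^2\le(1+\epsilon)U(x)+C_\epsilon\|w-x\|^2.$$
It follows that
$$-I\le a_1\gamma^2U(x)^\theta/2+C\gamma^2(1+\|w-x\|^{2\theta}).$$
Up to an additive constant, the last term is absorbed by $-c\|w-x\|^2$ in (8). This is always true if $\theta<1$, and is true for small $\gamma$ if $\theta=1$. Restricting to $\|z\|\le1$, we obtain for large $\|x\|$
$$A_\gamma(x)\ge c\exp\{-a_1\gamma^2U(x)^\theta/2\}.$$

By the second part of H4, the last term of (10) is negligible compared with this lower bound, again provided that $\gamma$ is small if $\theta=1$. Therefore
$$R_\gamma V\le V-\phi(V)+b\mathbf 1_{\mathsf C}\tag{15}$$
for some $b<\infty$ and some compact set $\mathsf C$, where for $v\ge v_0$
$$\phi(v)=cv\exp\{-\kappa(\log v)^\theta\},\qquad\kappa=\frac{a_1\gamma^2}{2s^\theta}.$$
If $\theta=1$, we also require $\kappa<1$. For $v_0$ large, $\phi$ is increasing and concave on $[v_0,\infty)$, and $\phi'\to0$. We extend it to $[1,v_0]$ by its tangent line. The extension is positive because $\phi(v_0)>v_0\phi'(v_0)$.

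We now apply [6, Proposition 2.5]. It concerns irreducible aperiodic kernels satisfying (15) with $\mathsf C$ small and $\phi$ positive, nondecreasing, concave and differentiable, with $\phi'\to0$. Its conclusion is that, for every $x$,
$$\phi(\Phi^{-1}(k))\,\|\delta_xR_\gamma^k-\pi\|_{\rm TV}\to0,\qquad\text{where }\Phi(v)=\int_1^v\frac{\mathrm du}{\phi(u)}.$$
Here $\Phi(v)\le C(1+\log v)e^{\kappa(\log v)^\theta}$, so
$$\log\Phi^{-1}(k)\ge(1-o(1))(\kappa^{-1}\log k)^{1/\theta}.$$
The ratio $\log\phi(v)/\log v$ tends to $1$ if $\theta<1$, and to $1-\kappa$ if $\theta=1$. Since $a_1/s^\theta<a'$, the theorem follows, after one more reduction of $\Gamma$ when $\theta=1$. ∎

### 4.2 Lower bounds

A set that the chain is slow to leave is, by reversibility, also slow to be entered. This gives a lower bound from any fixed starting point.

**Lemma 10.** *Suppose that $\|x'-\gamma\nabla U(x')\|\to\infty$ as $\|x'\|\to\infty$, and fix $x$. There are $K,c>0$ such that*
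$$\|\delta_xR_\gamma^k-\pi\|_{\rm TV}\ge\pi(\mathsf E)$$
*for every Borel set $\mathsf E$ disjoint from $\mathrm B(0,K)$ and every $k$ with $k\sup_{\mathsf E}A_\gamma\le c$.*

*Proof.* Let $\nu$ be the law of the first accepted proposal from $x$. By (3), its density with respect to $\pi$ is at most
$$q(x')=\frac{r_\gamma(x',x)}{\pi(x)A_\gamma(x)}.$$
The function $q$ is bounded by some $M$ and tends to zero at infinity. Choose $K>\|x\|$ such that $q\le1/4$ outside $\mathrm B(0,K)$, and set $c=1/(4M)$.

By invariance, $\nu R_\gamma^i\le M\pi$ for all $i$. A chain that is in $\mathsf E$ at time $j$ either started there or entered it at some step. For $j\le k$, reversibility thus gives
$$\begin{aligned}\nu R_\gamma^j(\mathsf E)&\le\nu(\mathsf E)+kM\int_{\mathsf E^c}R_\gamma(\cdot,\mathsf E)\,\mathrm d\pi\\&=\nu(\mathsf E)+kM\int_{\mathsf E}R_\gamma(\cdot,\mathsf E^c)\,\mathrm d\pi\le\Big(\frac14+kM\sup_{\mathsf E}A_\gamma\Big)\pi(\mathsf E)\le\frac{\pi(\mathsf E)}2.\end{aligned}$$
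The measure $\delta_xR_\gamma^k$ is a mixture of $\delta_x$ and the measures $\nu R_\gamma^j$, $j<k$. Hence $\delta_xR_\gamma^k(\mathsf E)\le\pi(\mathsf E)/2$, which proves the claim. ∎

**Lemma 11.** *Assume H3($p$) with $p\in(4/3,2]$ and $a>0$ in (4). Let $e$ attain the maximum in (4), and let $a'\in(0,a)$. There is $\eta>0$ such that, for every $\gamma>0$ and all sufficiently large $t$ with $\gamma t^{p-2}\le\eta$,*
$$\sup_{\mathrm B(te,1)}A_\gamma\le\exp\{-a'\gamma^2H(te)^\theta/2\}.$$

*Proof.* Let $x\in\mathrm B(te,1)$. For a small $\epsilon>0$, suppose that
$$t\ge1/\epsilon,\qquad\gamma t^{p-2}\le\epsilon,\qquad\|z\|\le\epsilon\gamma^{1/2}t^{p-1}.$$
In this proof, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly under these constraints.

By homogeneity, $x-y=\gamma t^{p-1}\{\nabla H(e)+o(1)\}$. The segment $[x,y]$ therefore lies within distance $C\epsilon t$ of $te$, and on it $\mathrm D^2U=t^{p-2}\{\mathrm D^2H(e)+o(1)\}$. Hence
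$$\mathcal T(x,y)=\tfrac12\gamma^2t^{3p-4}\{\Delta_\infty H(e)+o(1)\},\qquad|\langle z,\xi\rangle|\le C\epsilon\gamma^2t^{3p-4}.$$
Let $a''\in(a',a)$. By (5), we can fix $\epsilon$ so that $\tau_\gamma(x,z)\ge a''\gamma^2H(te)^\theta/2$. Adding the Gaussian probability of the remaining $z$ gives
$$A_\gamma(x)\le\exp\{-a''\gamma^2H(te)^\theta/2\}+2^{d/2}\exp\{-\epsilon^2\gamma t^{2p-2}/4\}.$$
If $\gamma t^{p-2}\le\eta$, then $\gamma t^{2p-2}\ge\gamma^2t^{3p-4}/\eta$. For $\eta\le\epsilon$ small enough, the second exponential is at most the first. For large $t$, replacing $a''$ by $a'$ absorbs the factor $1+2^{d/2}$. ∎

### 4.3 Proof of Theorem 3

Part (i) holds because $\Delta_\infty H$ is homogeneous of degree $3p-4$. It is bounded outside a ball if $p\le4/3$, and nonnegative if $a\le0$.

Now let $p>4/3$ and $a>0$. Outside a ball, $\|\nabla U\|^2/U^\theta\ge c\|x\|^{2-p}$. So H4($\theta,a$) holds with the values in (4), and Theorem 9 gives the upper bounds on the distance in (ii) and (iii).

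For the lower bounds, fix $x$ and $a'\in(0,a)$. Let $\gamma>0$ be arbitrary if $p<2$, and let $\gamma<\min\{\eta,1/L\}$ if $p=2$, where $\eta$ comes from Lemma 11. In both cases Lemma 10 applies, and Lemma 11 applies for all large $t$. With $c$ from Lemma 10, define $t_k\to\infty$ by
$$a'\gamma^2H(t_ke)^\theta/2=\log(k/c).$$
The two lemmas give $\|\delta_xR_\gamma^k-\pi\|_{\rm TV}\ge\pi(\mathrm B(t_ke,1))$ for all large $k$. Since $-\log\pi(\mathrm B(te,1))\sim H(te)$ as $t\to\infty$, we conclude that
$$\limsup_{k\to\infty}\frac{-\log\|\delta_xR_\gamma^k-\pi\|_{\rm TV}}{(\log k)^{1/\theta}}\le\Big(\frac2{a'\gamma^2}\Big)^{1/\theta}.$$
Letting $a'\uparrow a$ completes (ii). Choosing $a'\in(a/(1+\epsilon),a)$ completes (iii). ∎

## A Technical results

**Lemma 12.** *Assume H1.*

*(i) $U(x)\to\infty$. With the normalization $\min U=1$, we have $\|\nabla U\|^2\le2LU$.*

*(ii) For every $\ell>\Lambda$ there is $K$ such that $\mathcal T(w,x)\le\ell\|w-x\|^2/2$ for all $\|x\|\ge K$ and all $w\in\mathbb R^d$.*

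*Proof.* (i) On the half of $\mathrm B(x,1)$ where $\langle\nabla U(x),\cdot-x\rangle\le0$, we have $U\le U(x)+L/2$. Hence $e^{-U(x)}\le C\int_{\mathrm B(x,1)}e^{-U}\to0$. The second claim follows from
$$0\le U(x-\nabla U(x)/L)\le U(x)-\|\nabla U(x)\|^2/(2L).$$

(ii) Choose $\ell'\in(\Lambda,\ell)$ and $K_0$ such that $\lambda_{\max}(\mathrm D^2U)\le\ell'$ outside $\mathrm B(0,K_0)$. If the segment $[x,w]$ misses this ball, Taylor's formula gives the claim. Otherwise $\|w-x\|\ge\|x\|-K_0$, and the part of the segment inside the ball has length at most $2K_0$. Therefore
$$\mathcal T(w,x)\le\ell'\|w-x\|^2/2+2K_0L\|w-x\|.$$
This is at most $\ell\|w-x\|^2/2$ once $\|x\|\ge K_0+4K_0L/(\ell-\ell')$. ∎
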